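# The rank of its wiring, not its sparsity, decides how fast an input layer learns a single feature

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that a gradient descent trained network with a fully connected input layer needs about $d$ examples to learn one of $d$ features, while the spindly network, which gives every input its own neuron, needs about $\log d$. We ask what happens for all the other ways of wiring the input layer. The answer is governed by the rank of the 0/1 wiring matrix.

For Gaussian instances and zero initialization, any set of $m$ inputs whose rows have rank $s$ forces average square loss $(m-ks)/d$ after $k$ examples, whatever the upper layers are. Conversely, for every wiring there are upper layers with which $k$ examples suffice to learn exactly all features outside a set of rank $2d/k$. If the wiring has rank $r$ and treats all inputs alike, exact learning therefore takes between $d/r$ and $2d/r+1$ examples, and both constants are optimal.

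Sparsity is not needed. After one edge per input is deleted from a fully connected layer, a linear network learns the Hadamard problem from $O(\log^2 d)$ examples.

## 1 Introduction

The input layer of a neural network is a bipartite graph between the $d$ inputs and the first layer of neurons. Warmuth, Kotłowski and Amid (2021) compared two such graphs on the task of learning a single feature. With the complete bipartite graph and a rotation invariant initialization, gradient descent has loss about $1-k/d$ after $k$ examples, for any upper layers. With a perfect matching, which is the input layer of the *spindly* network, the loss can be $O(\log d/k)$. They read this as evidence that sparse targets call for a sparse input layer.

The two graphs differ in their number of edges, their fan-in and their symmetries. Which property decides the number of examples? We show that it is a fourth one, the rank $r$ of the wiring matrix. The ratio $d/r$ plays the role that $d$ plays for a fully connected layer.

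| Wiring | Edges | Rank $r$ | $d/r$ |
|---|---|---|---|
| fully connected, $d$ neurons | $d^2$ | $1$ | $d$ |
| rows and columns of a square image | $2d$ | $2\sqrt d-1$ | about $\sqrt d/2$ |
| disjoint blocks of size $b$ | $d$ | $d/b$ | $b$ |
| perfect matching (spindly) | $d$ | $d$ | $1$ |
| fully connected minus a perfect matching | $d^2-d$ | $d$ | $1$ |

For an irregular wiring, $r$ is replaced by the least rank of a constant fraction of the rows. The upper and lower bounds then match for every wiring, up to constant factors in the sample size and the loss (Corollary 5).

The lower bound starts from a dimension count. The upper bound is the harder direction, because the upper layers never see the instances. They only see one Gram matrix per neuron, and they must work out from these how to steer the input weights. Our proof has two components. First, any polynomial identity between the Gram matrices and the labels turns into an exact learning rule when it is differentiated. Second, the features that satisfy no such identity form a set of low rank.

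The resulting upper layers are artificial. For a class of wirings that includes the whole table, we therefore also show that a four-layer linear network reaches any constant loss from $O(d/r+\operatorname{polylog}d)$ examples. For the last line of the table, this network meets every assumption of the lower bound of Warmuth et al. (2021), except that $d$ of the $d^2$ edges are missing.

**Previous work.** Lower bounds for rotation invariant learners go back to Ng (2004) and Warmuth and Vishwanathan (2005). Dereziński and Warmuth (2014) conjectured that they extend to all networks, and Warmuth et al. (2021) proved this for fully connected input layers. Later work covers noisy labels (Warmuth et al., 2024), the logistic loss (Ghosh et al., 2026) and nonlinear targets (Li et al., 2021; Abbe and Boix-Adserà, 2022).

The closest lower bounds for other wirings concern locally connected networks with disjoint patches (Wang and Wu, 2023; Lahoti et al., 2024). They rotate each patch separately, and such symmetries can vanish when patches overlap. Dai et al. (2021) relate the wiring of a linear network to the norm induced by weight decay. Edelman et al. (2023) study sparse initializations of a fully connected layer. We know of no earlier sample complexity characterization for general wirings.

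Several of our tools are borrowed. Parts (a) and (b) of Theorem 1 adapt the span argument of Warmuth and Vishwanathan (2005). Lemma 4 is modeled on the stress matrices of rigidity theory (Connelly, 2005; Singer and Cucuringu, 2010) and the tangent space method for tensors (Chiantini and Ottaviani, 2012). Making gradient descent emulate another rule is an idea of Abbe and Sandon (2018). Section 5 uses one large first step, as in Damian et al. (2022), and the potential of Kivinen and Warmuth (1997), which Amid and Warmuth (2020) applied to the spindly network.

**Outline.** Section 2 fixes the model. Sections 3 and 4 prove the lower and upper bounds for all wirings, and Section 5 treats linear networks. Section 6 lists what the bounds do not give, and open problems follow in the conclusion.

## 2 Notations and setup

The training instances $\mathbf x_1,\dots,\mathbf x_k\in\mathbb R^d$, with $d\ge2$, are the rows of a matrix $X$. For *target* $i\in[d]$, the label of an instance $\mathbf x$ is its feature $x_i$, so the label vector is $\mathbf y=X\mathbf e_i$. The *loss* of a predictor is its expected square error on an independent test instance. The *average loss* of a learner is its expected loss averaged over the $d$ targets. *Gaussian instances* are i.i.d. $N(\mathbf 0,I)$. In the *Hadamard problem*, the test instance is a uniformly random row of a $d\times d$ Hadamard matrix.

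A *wiring* is a matrix $M\in\{0,1\}^{d\times h}$ with no zero row, where $M_{ij}=1$ if input $i$ is connected to neuron $j$. Let $D_j$ be the diagonal matrix formed from column $j$. For $A\subseteq[d]$, let $\operatorname{rk}(A)$ be the real rank of the rows in $A$, and put $r=\operatorname{rk}([d])$. A wiring is *symmetric* if any input can be mapped to any other by permuting inputs and neurons in a way that preserves $M$.

A network with wiring $M$ predicts $\hat y=N(W^\top\mathbf x,Z)$. The columns $\mathbf w_j=D_j\mathbf w_j$ of $W$ are the input weights, $Z$ collects the upper weights, and $N$ is differentiable in the activations $\mathbf a=W^\top\mathbf x$. The network is *linear* if $N$ is linear in $\mathbf a$.

A *gradient learner* is defined as in Warmuth et al. (2021). It makes finitely many steps. In each, $W$ takes a gradient step on the square loss of some training examples, and $Z$ is changed by any measurable function of $(Z,XW,\mathbf y)$, for instance by a gradient step. The choice of examples and the learning rate may depend on $Z$.

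The initial $Z^0$ may be random and is independent of everything else. The initial $W^0$ is either *zero* or *Gaussian*, the latter meaning independent columns $\mathbf w_j^0\sim N(\mathbf 0,\sigma_j^2D_j)$.

The gradient with respect to $\mathbf w_j$ on example $t$ is a multiple of $D_j\mathbf x_t$. So at all times
$$
\mathbf w_j=\mathbf w_j^0+D_jX^\top\mathbf c_j,\qquad X\mathbf w_j=X\mathbf w_j^0+K_j\mathbf c_j,\qquad\text{where }K_j=XD_jX^\top. \tag{1}
$$
Write $K=(K_1,\dots,K_h)$. By induction on the steps, $Z$ and the coefficient vectors $\mathbf c_j$ are functions of $(K,XW^0,\mathbf y,Z^0)$.

## 3 Lower bounds for any wiring and any upper layers

By (1), one example opens up at most $r$ new directions for the input weights, however many neurons there are. The same count applies within every subset of the inputs.

**Theorem 1.** *For every wiring and every nonempty $A\subseteq[d]$, a gradient learner with $k$ examples has average loss at least*
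$$
\frac{|A|-k'\operatorname{rk}(A)}{d}
$$
*in each of the following cases.*

*(a) The instances are Gaussian, $W^0$ is zero, and $k'=k$.*

*(b) The network is linear, $W^0$ is zero or Gaussian, and $k'=k$. The training instances are arbitrary and the test instance satisfies $\mathbb E[\mathbf x\mathbf x^\top]=I$, as in the Hadamard problem.*

*(c) The instances are Gaussian, $W^0$ is Gaussian, and $k'=k+50\ln(dh)$.*

**Proof.** Use the same $X$, $W^0$ and $Z^0$ for all targets. Define
$$
S_j=\operatorname{span}\{D_j\mathbf x_t:t\le k\},\qquad V=\sum_jS_j+\operatorname{span}\{\mathbf e_i:i\notin A\}.
$$
Restricted to the coordinates in $A$, the matrices $D_j$ span a space of dimension $\operatorname{rk}(A)$. Hence $\dim V\le d-|A|+k\operatorname{rk}(A)$, and
$$
\sum_i\operatorname{dist}(\mathbf e_i,V)^2=d-\dim V\ge|A|-k\operatorname{rk}(A). \tag{2}
$$

In case (a), every $\mathbf w_j$ lies in $V$. The prediction therefore depends on the test instance only through its projection $P_V\mathbf x$. Given the training run, $\mathbf x-P_V\mathbf x$ is independent of $P_V\mathbf x$, and its $i$-th coordinate has variance $\operatorname{dist}(\mathbf e_i,V)^2$. The loss on target $i$ is at least this variance, and (2) finishes the proof.

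In case (b), the network computes $\hat{\mathbf w}^\top\mathbf x$ with $\hat{\mathbf w}=\sum_jv_j(Z)\mathbf w_j$, and its loss is $\|\hat{\mathbf w}-\mathbf e_i\|^2$. Let $\mathbf w_j^\perp$ be the component of $\mathbf w_j^0$ orthogonal to $S_j$. Conditioning on $(X,XW^0,Z^0)$ fixes $Z$ and $\mathbf w_j-\mathbf w_j^\perp\in V$, while $\mathbf w_j^\perp$ keeps mean zero. So the conditional mean of $\hat{\mathbf w}$ lies in $V$. Jensen's inequality and (2) give the claim.

In case (c), a nonlinear network also gets information from the variances of its activations. Appendix A bounds this information. ∎

Since $\operatorname{dist}(\mathbf e_i,V)\le1$, part (a) still holds if the loss of each run is truncated at 1.

The theorem uses no symmetry. For example, wire input $i$ to $h=\lceil\log_2(d+1)\rceil$ neurons according to the binary digits of $i$. The only orthogonal maps that commute with all $D_j$ are sign changes, and yet the average loss in case (a) is at least $1-kh/d$.

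## 4 Matching upper bounds for any wiring

The dimension count ignores whether the learner can find the right coefficients $\mathbf c_j$ from $K$ and $\mathbf y$. Section 6 gives a feature for which this is a real obstacle. The next theorem confines all such obstacles to a set of low rank.

**Theorem 2.** *For every wiring and every $k\ge2$ there is a set $B\subseteq[d]$ with*
$$
\operatorname{rk}(B)\le 2d/k
$$
*such that the following holds for $k$ Gaussian examples and $W^0=0$.*

*(a) There is a gradient learner that, for every target $i\notin B$, almost surely ends with exactly the function $\mathbf x\mapsto x_i$. Its average loss is at most $|B|/d$.*

*(b) For every $\delta>0$ there is a network with smooth $N$, all of whose weights are trained by single-example gradient descent with learning rate 1, that for every target $i\notin B$ ends with this function with probability at least $1-\delta$.*

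For the two lemmas below, $X$ has $n$ rows and its entries are indeterminates. Let $\boldsymbol\xi_i$ be its $i$-th column, so that
$$
K_j=\sum_iM_{ij}\,\boldsymbol\xi_i\boldsymbol\xi_i^\top .
$$
Let $\mathbb F$ be the field generated over $\mathbb R$ by the entries of $K$. Call input $i$ *free* at $n$ if the $n$ entries of $\boldsymbol\xi_i$ are algebraically independent over $\mathbb F$, and *tied* otherwise.

**Lemma 3.** *If input $i$ is tied, there are vector polynomials $\mathbf b_j(K,\mathbf y)$ and a polynomial $\lambda(K,\mathbf y)$ such that, for $\mathbf y=\boldsymbol\xi_i$ and almost every $X$,*
$$
\lambda\ne0\qquad\text{and}\qquad\sum_jD_jX^\top\mathbf b_j/\lambda=\mathbf e_i .
$$

**Proof.** Take a nonzero polynomial over $\mathbb F$ of least degree that vanishes at $\boldsymbol\xi_i$. After clearing denominators, write it as a real polynomial $\Phi(K,\mathbf y)$. It is not constant in $\mathbf y$, so some $\partial\Phi/\partial y_t$ is a nonzero polynomial over $\mathbb F$ of smaller degree. Call it $\lambda$. By minimality, $\lambda(K,\boldsymbol\xi_i)$ is a nonzero polynomial in $X$, so it is nonzero almost everywhere.

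Now differentiate the identity $\Phi(K,\boldsymbol\xi_i)=0$ with respect to the instance $\mathbf x_t$. The label $y_t$ has gradient $\mathbf e_i$. The entry $(K_j)_{st}$ has gradient $D_j\mathbf x_s$, doubled if $s=t$. All other arguments of $\Phi$ have gradient zero. The chain rule gives $\lambda\mathbf e_i=\sum_jD_jX^\top\mathbf b_j$, where the entries of $\mathbf b_j$ are constant multiples of partial derivatives of $\Phi$. ∎

For a fully connected layer and $n=d$, the identity is $\mathbf y^\top K_1^{-1}\mathbf y=1$, and its derivative gives the least squares solution $X^\top K_1^{-1}\mathbf y$. The lemma is thus an analogue of least squares for an arbitrary wiring.

**Lemma 4.** *The set $B$ of inputs that are free at $n$ has $\operatorname{rk}(B)\le 2d/(n+1)$.*

**Proof.** The tuple $K$ has $m=h\binom{n+1}2$ entries on or above the diagonals. Choose $\tau$ of them that form a transcendence basis of $\mathbb F$. They are polynomials in $nd$ variables, so $\tau\le nd$.

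Each of the other $m-\tau$ entries is algebraic over the basis. Clearing denominators in its minimal polynomial gives an identity $\Gamma(K)=0$ that involves only this entry and the basis. The partial derivative of $\Gamma$ with respect to this entry is nonzero in $\mathbb F$. So the $m-\tau$ gradients $\nabla\Gamma(K)\in\mathbb F^m$ are linearly independent over $\mathbb F$.

Write such a gradient as a tuple of symmetric matrices $\Omega_j$ over $\mathbb F$, so that $d\Gamma=\sum_j\operatorname{tr}(\Omega_j\,dK_j)$. Differentiating $\Gamma(K)=0$ with respect to $\boldsymbol\xi_i$ gives
$$
\Big(\sum_jM_{ij}\Omega_j\Big)\boldsymbol\xi_i=\mathbf 0 .
$$
These are linear relations over $\mathbb F$ among the entries of $\boldsymbol\xi_i$. If $i$ is free, they must be trivial. Hence
$$
\sum_jM_{ij}\Omega_j=0\qquad\text{for all }i\in B .
$$
This imposes $\operatorname{rk}(B)$ independent linear conditions at each of the $\binom{n+1}2$ matrix positions. All $m-\tau$ independent gradients satisfy them, so $\operatorname{rk}(B)\binom{n+1}2\le\tau\le nd$. ∎

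**Proof of Theorem 2.** Let $B$ be the set of inputs that are free at $n=k-1$. Lemma 4 gives the rank bound.

The network is $\hat y=b+\mathbf v^\top\mathbf a$. The state $Z$ holds $b$, $\mathbf v$ and a record of the past steps. The learner cycles through the examples with learning rate 1 on the loss $\frac12(y-\hat y)^2$. A step on $\mathbf x_t$ with residual $\gamma=y_t-\hat y$ adds $\gamma v_jD_j\mathbf x_t$ to $\mathbf w_j$.

Call a step *idle* if $\mathbf v=\mathbf 0$. Before every other step below, the label and the activations of the coming example are known from the record, and $b$ is set so that $\gamma=1$.

*Reading.* Make $k$ idle steps. Then make $k$ rounds, each consisting of one step with $\mathbf v=\mathbf 1$ followed by $k$ idle steps. The first step of round $s$ falls on example $s$. It raises the activation of neuron $j$ on example $t$ by $(K_j)_{st}$. The idle steps before and after it reveal these differences, so the record determines $K$. At this point every $\mathbf c_j$ equals $\mathbf 1$.

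*Choosing.* For each $l\notin B$, evaluate the coefficients $\mathbf b_j/\lambda$ of Lemma 3 for input $l$ on the first $k-1$ examples and their observed labels. Use zero coefficients if $\lambda=0$. This defines a candidate weight vector, whose prediction on $\mathbf x_k$ can be computed from $K$. Choose the first candidate that predicts $y_k$ exactly, or the zero vector if there is none.

The instance $\mathbf x_k$ is independent of the candidates, so almost surely only $\mathbf e_i$ can pass this test. If $i\notin B$, then candidate $i$ equals $\mathbf e_i$ almost surely.

*Writing.* Let $c^*_{jt}$ be the chosen coefficients, with $c^*_{jk}=0$. Make one more pass, using $v_j=c^*_{jt}-1$ on example $t$. The activations during this pass are known from $K$ by (1). Finally set $\mathbf v=\mathbf 1$ and $b=0$.

The network now computes the chosen linear function. Its loss is 0 for $i\notin B$ and at most 1 for $i\in B$. This proves (a). Appendix B derives (b) from this construction. ∎

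Together the two theorems determine the sample complexity of every wiring. For $0<\epsilon<1$, define
$$
r_\epsilon=\min\{\operatorname{rk}(A):|A|>\epsilon d\}.
$$

**Corollary 5.** *Let the instances be Gaussian and let $W^0=0$.*

*(a) For every wiring, average loss at most $\epsilon$ is achievable if $k>2d/r_\epsilon$. Average loss at most $\epsilon/2$ is impossible if $k\le\epsilon d/(2r_\epsilon)$.*

*(b) For a symmetric wiring, every target can be learned exactly if $k>2d/r$. For all $k$, the average loss is at least $1-kr/d$.*

**Proof.** If $k>2d/r_\epsilon$, then $\operatorname{rk}(B)<r_\epsilon$, so $|B|\le\epsilon d$. For a symmetric wiring, the set of free inputs is either empty or $[d]$, and $k>2d/r$ rules out the latter. The lower bounds are Theorem 1(a), applied to a set attaining $r_\epsilon$ and to $A=[d]$. ∎

### 4.1 The factor of two is necessary

Freeness is also an obstruction to learning. We use the Jacobian criterion: the transcendence degree of a family of real polynomials equals the maximal rank of their Jacobian, and this rank is attained almost everywhere.

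**Lemma 6.** *Suppose input $i$ is free at $n=k+1$. After $k$ Gaussian examples of target $i$, every gradient learner with zero or Gaussian initialization has $\hat y\ne y$ almost surely on the test instance.*

**Proof.** Append the test instance to $X$ as row $n$. Given $X$, the vectors $X\mathbf w_j^0$ are independent with laws $N(\mathbf 0,\sigma_j^2K_j)$. By (1), the prediction can therefore be generated from $K$, the first $k$ labels and independent randomness.

Let $K'$ be a transcendence basis among the entries of $K$. Almost surely, $K'$ leaves only finitely many possible values of $K$. The entries of $(K',\boldsymbol\xi_i)$ are algebraically independent, so their Jacobian has full rank almost everywhere and they have a joint density. Given $K'$, the first $k$ labels and the randomness, the prediction thus lies in a finite set while the test label has a density. ∎

Let $n_i$ be the least $n$ at which input $i$ is tied. Then target $i$ can be learned exactly from $n_i+1$ examples, but not from $n_i-2$. By the Jacobian criterion, finding $n_i$ is a rank computation.

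For disjoint blocks of size $b=d/r$, the identity $\mathbf y^\top K_j^{-1}\mathbf y=1$ gives $n_i\le b$. So the constant 1 in Corollary 5(b) cannot be raised. The next wiring shows that the constant 2 cannot be lowered.

**Theorem 7.** *Let $p\ge5$ be prime. Arrange $d=p^2$ inputs in a square, with one neuron for each row and one for each column. This wiring is symmetric and has $2d/r<p+1$. Yet no gradient learner learns any target exactly from $p-4$ Gaussian examples.*

**Proof.** The rows of $M$ are the incidence vectors of the edges of the complete bipartite graph $K_{p,p}$. They span a space $U$ of dimension $r=2p-1$, which gives $2d/r<p+1$. The edges of any connected spanning subgraph also span $U$.

Partition the inputs into the $p$ diagonals $\{(a,a+c):a\in\mathbb Z_p\}$. Since $p$ is prime, any two diagonals form a Hamilton cycle, and so their rows span $U$.

Fix a target $i$ and let $n=p-3$. View $K=\sum_lM_{l,:}\otimes\boldsymbol\xi_l\boldsymbol\xi_l^\top$ as an element of $U\otimes\mathrm{Sym}_n$. By the Jacobian criterion, $i$ is free if, at one point, the derivative of $K$ with respect to the columns other than $\boldsymbol\xi_i$ is onto this space. The image of this derivative contains
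$$
M_{l,:}\otimes(\boldsymbol\xi_l\mathbf z^\top+\mathbf z\boldsymbol\xi_l^\top)\qquad\text{for all }l\ne i,\ \mathbf z\in\mathbb R^n .
$$

Number the diagonals that avoid $i$ by $1,\dots,n+2$. Put $\boldsymbol\xi_l=\mathbf e_s$ on diagonal $s\le n$, and $\boldsymbol\xi_l=\mathbf 1$ on the last two. Two diagonals $s\ne t$ among the first $n$ yield $U\otimes(\mathbf e_s\mathbf e_t^\top+\mathbf e_t\mathbf e_s^\top)$. The last two yield $U\otimes(\mathbf 1\mathbf e_s^\top+\mathbf e_s\mathbf 1^\top)$ for every $s$. These spaces span $U\otimes\mathrm{Sym}_n$. So $i$ is free at $n$, and Lemma 6 applies. ∎

## 5 A linear network suffices for balanced wirings

Let $P$ be the orthogonal projection onto the column space of $M$. Call $M$ *balanced* if all diagonal entries of $P$ equal $r/d$. Every symmetric wiring is balanced, and so is every wiring of rank $d$.

Put $\rho=d/r$ and $Q=\rho M^\dagger$, where $M^\dagger$ is the pseudo-inverse. Consider the linear network
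$$
\mathbf a=W^\top\mathbf x,\qquad \mathbf z=\Big(Q^\top\mathbf a,\ -Q^\top\mathbf a,\ \tfrac1{dh}\mathbf 1^\top\mathbf a\Big)\in\mathbb R^m,\qquad \hat y=\sum_{l=1}^mu_lu'_lz_l ,
$$
where $m=2d+1$. It consists of the input layer, one fully connected layer and a spindly network on top. Initially $W=0$ and $u_l=u'_l=1/\sqrt m$.

Training makes one gradient step on a batch of $k$ examples, followed by $T$ steps on single fresh examples. As in Warmuth et al. (2021), the final predictor is a random iterate: one of the $T$ networks that precede the single-example steps, chosen uniformly.

**Theorem 8.** *Let $M$ be balanced. In each case below, the initial layers can be rescaled and two learning rates can be chosen, independently of the target, so that the stated bound holds for every target. One rate is used for the first step and the other for all later steps. Each applies to all weights.*

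*(a) Let $r=d$, $k=1$ and $T\ge1$, and let the instances be i.i.d. from any distribution on $\{\pm1\}^d$. Then the expected loss is at most $13(1+\ln(2d+1))^2/T$.*

*(b) Let the instances be Gaussian or uniform on $\{\pm1\}^d$, and let $0<\epsilon<1$. Then $k=O(d/(r\epsilon))$ and $T=O(\log^5(d/\epsilon)/\epsilon)$ give loss below $\epsilon$ with probability at least $0.9$.*

**Proof.** We first analyze the run in which the two lower layers are frozen after the first step, and we remove the freezing at the end. Throughout, $u_l=u'_l$ by symmetry.

*The first step.* Since $\mathbf a=\mathbf 0$, only $W$ has a nonzero gradient. The two copies of $Q$ cancel in the backward pass, so $\partial\hat y/\partial\mathbf a=\mathbf 1/(mdh)$. With learning rate $mdh$ on the batch mean of $\frac12(y-\hat y)^2$, we get
$$
W=\operatorname{diag}(\mathbf g)M,\qquad \mathbf g=\frac1k\sum_{t\le k}y_t\mathbf x_t .
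$$
So the first step copies the wiring into the weights. Since $MQ=\rho P$,
$$
z_l=\sum_{j\le d}\rho P_{lj}\,g_jx_j\quad(l\le d),\qquad\text{where}\quad \rho P_{ll}=1,\quad|\rho P_{lj}|\le1,\quad\sum_j(\rho P_{lj})^2=\rho . \tag{3}
$$

*A later step.* For target $i$, let
$$
S=\sum_lu_l^2,\qquad \Psi=S-\ln u_i^2 .
$$
Then $\Psi\ge S-\ln S\ge S/2$, and the initial value is $\Psi_0=1+\ln m$. Write $\gamma=y-\hat y$, $\gamma_*=y-z_i$ and $Y=\max(|y|,\|\mathbf z\|_\infty)$. The update is $u_l\leftarrow u_l(1+\eta\gamma z_l)$. We take $\eta=1/(12R^2\Psi_0)$, with $R\ge1$ chosen below.

Suppose $\Psi\le2\Psi_0$ and $Y\le R$. Then $S\le4\Psi_0$, so $\eta R^2(S+2)\le\frac12$ and $|\eta\gamma z_l|\le\frac12$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, the change in $\Psi$ is
$$
\begin{aligned}
\Delta\Psi&=2\eta\gamma\hat y+\eta^2\gamma^2\sum_lu_l^2z_l^2-2\ln(1+\eta\gamma z_i)\\
&\le2\eta\gamma(\gamma_*-\gamma)+\eta^2\gamma^2R^2(S+2)\ \le\ -\eta\gamma^2+2\eta\gamma_*^2 .
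\end{aligned}\tag{4}
$$

*Case (a).* Here $P=I$, $\mathbf g\in\{\pm1\}^d$ and $g_i=1$. So $\gamma_*=0$ and $Y\le1$, and we take $R=1$. By (4), $\Psi$ never increases and $\sum_t\gamma_t^2\le12\Psi_0^2$. The conditional mean of $\gamma_t^2$ given the past is the loss $L_t$ of the network before step $t$. Hence the expected loss is at most $12\Psi_0^2/T$.

*Case (b).* For a large absolute constant $C$, set
$$
k=\lceil C\rho/\epsilon\rceil,\qquad q=C\ln(d/\epsilon),\qquad R=5q^{3/2},\qquad T=\lceil100\Psi_0/(\eta\epsilon)\rceil .
$$
We have $\mathbb Eg_i=1$, $\mathbb E(g_i-1)^2\le2/k$, and $\mathbb Eg_j^2=1/k$ for $j\ne i$. With (3) this gives $\mathbb E\gamma_*^2\le2\rho/k$, and $\mathbb Ez_l^2\le3$ for all $l\le m$.

Each $z_l$ is a polynomial of degree at most 3 in independent Gaussians or signs. Such a polynomial $f$ satisfies $\|f\|_q\le(q-1)^{3/2}\|f\|_2$ for $q\ge2$, by hypercontractivity (Janson, 1997; O'Donnell, 2014). Therefore
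$$
\Pr(Y>R)\le\beta:=(m+1)e^{-q},\qquad \mathbb EY^4\le9^4(m+1).
$$

Let $G_t$ be the event that $Y_s\le R$ for all $s<t$ and that $2\eta\sum_{s<t}\gamma_{*,s}^2\le\Psi_0$. On $G_t$, induction with (4) shows that $\Psi\le2\Psi_0$ before step $t$. Markov's inequality gives $\Pr(G_T^c)\le T\beta+404/C$.

The steps at which $G_t$ holds and $Y_t\le R$ form an initial segment, over which (4) telescopes. At a step where $G_t$ holds but $Y_t>R$, we use $\gamma_t^2\le25\Psi_0^2Y_t^2$ and the Cauchy–Schwarz inequality. Thus
$$
\frac1T\sum_t\mathbb E[1_{G_t}L_t]=\frac1T\sum_t\mathbb E[1_{G_t}\gamma_t^2]\le\frac{\Psi_0}{\eta T}+\frac{4\rho}k+2025\,\Psi_0^2\sqrt{(m+1)\beta}.
$$
For large $C$, this is at most $\epsilon/50$, and $\Pr(G_T^c)\le1/50$. So a random iterate has loss below $\epsilon$ with probability at least $0.96$.

*Removing the freezing.* Multiply the second layer by $\mu$, and divide all $u_l$ and $u'_l$ by $\mu$. Multiply the first learning rate by $\mu^2$ and divide $\eta$ by $\mu^2$. The first step now produces $\mu W$, so the network function is unchanged.

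Train all weights. In the original units, the spindly weights move at rate $\eta$ and the two lower layers at rate $\eta/\mu^4$. For any fixed data, the run therefore converges to the frozen run as $\mu\to\infty$. In (a) there are finitely many data sequences, and in (b) Fatou's lemma applies. The slack in the constants gives both claims for large $\mu$. ∎

For constant $\epsilon<0.9$, the sample size in (b) is optimal up to a constant factor and the additive polylogarithmic term, by the truncated form of Theorem 1(a).

Part (a) covers the Hadamard problem with the wiring $M=\mathbf 1\mathbf 1^\top-I$. Here $Q=\mathbf 1\mathbf 1^\top/(d-1)-I$, so up to sign the second layer does little more than center the activations. It also covers triangular wirings, and almost all $d\times d$ wirings, since a uniformly random 0/1 matrix is nonsingular with probability tending to one (Komlós, 1967).

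Deleting $d$ edges is asymptotically the least that works. If only $(1-c)d$ edges are deleted, then at least $cd$ rows of $M$ are still all ones. Theorem 1(a) and (b) then give average loss at least $c-k/d$.

## 6 Shortcomings of the bounds

1. The rank determines the average over targets, but not the difficulty of each target. Take inputs $a_1,b_1,\dots,a_q,b_q,c$. Give each pair $\{a_j,b_j\}$ a neuron, and add one neuron on $\{a_1,\dots,a_q,c\}$. The rows split into two independent sets, so Theorem 1 says nothing for $k\ge2$.

   However, an infinitesimal rotation of pair $j$ changes only the last Gram matrix, by $\boldsymbol\xi_{a_j}\boldsymbol\xi_{b_j}^\top+\boldsymbol\xi_{b_j}\boldsymbol\xi_{a_j}^\top$. If $q\ge\binom{n+1}2$, these changes span $\mathrm{Sym}_n$ for almost every $X$, so they can offset any change of $\boldsymbol\xi_c$. By the Jacobian criterion $c$ is then free. Lemma 6 shows that learning it exactly takes $\Omega(\sqrt d)$ examples.

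2. Theorem 2 only concerns the number of examples. It uses noise-free labels and exact arithmetic, and we give no bound on the size of its upper layers.

3. Theorem 8 needs a balanced wiring and a second layer initialized from $M$. Its frozen version is explicit, but we do not quantify the scale $\mu$.

4. For nonlinear networks, our lower bound needs Gaussian instances. On the Hadamard problem it covers linear networks only.

## 7 Conclusion

The number of examples that an input layer needs for learning a single feature is set by the rank of its wiring. The fully connected layer is slow because all its neurons see the same inputs. The spindly layer is fast because the input sets of its neurons are linearly independent, and almost complete layers can have this property too.

Three questions remain open. Does a linear network trained by gradient descent attain Corollary 5(a) for unbalanced wirings? Which quantity replaces the rank when the labels are noisy? Is there a combinatorial formula for the threshold $n_i$ of a single feature?

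## Appendix A. Proof of Theorem 1(c)

Keep $S_j$, $V$ and $\mathbf w_j^\perp$ from Section 3. Let $\mathcal G=(X,XW^0,Z^0,P_V\mathbf x)$ and $\mathbf x^\perp=\mathbf x-P_V\mathbf x$. Given $\mathcal G$, the vector $\mathbf x^\perp$ is standard Gaussian on $V^\perp$.

For every target, the test activation of neuron $j$ is a function of $\mathcal G$ plus $g_j=\mathbf x^\top\mathbf w_j^\perp$. So the vector $\hat{\mathbf x}$ of the predictions for all $d$ targets is a function of $\mathcal G$ and $(g_j)_j$. The average loss is $\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2/d$.

Given $(\mathcal G,\mathbf x)$, the $g_j$ are independent with laws $N(0,\sigma_j^2s_j)$, where
$$
s_j=\mathbf x^\top(D_j-P_{S_j})\mathbf x=\sum_{i\in A}M_{ij}x_i^2+(\text{a function of }\mathcal G).
$$
Discard the neurons with $D_j=P_{S_j}$, since they have $g_j=0$. The vector $\mathbf s$ of the remaining $s_j$ lies in an affine space that is determined by $\mathcal G$ and has dimension at most $\operatorname{rk}(A)$.

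Put $\alpha=1/(hd^2)$. Given $X$, each remaining $s_j$ is chi-square with between 1 and $d$ degrees of freedom. So all of them lie in $[\alpha^2,d/\alpha]$, except with probability at most $2h\alpha$. By the volume bound, the part of the affine space inside this box contains an $\alpha^3$-net in the maximum norm of size at most
$$
\nu=(1+2d/\alpha^4)^{\operatorname{rk}(A)}\le\big(3(dh)^9\big)^{\operatorname{rk}(A)} .
$$
When $\mathbf s$ is in the box, let $\tilde{\mathbf s}$ be a nearest net point.

For $0<a\le b$, the density of $N(0,b)$ is at least $\sqrt{a/b}$ times that of $N(0,a)$. Their total variation distance is therefore at most $(b-a)/b$. For the pair $s_j,\tilde s_j$ this is at most $\alpha$. By coupling, there is a standard Gaussian vector $\boldsymbol\zeta$, independent of $(\mathcal G,\mathbf x)$, such that
$$
g_j=\sigma_j\sqrt{\tilde s_j}\,\zeta_j\quad\text{for all remaining }j
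$$
outside an event $E$ of probability at most $3h\alpha$.

Outside $E$, the vector $\hat{\mathbf x}$ thus belongs to a list of at most $\nu$ vectors determined by $(\mathcal G,\boldsymbol\zeta)$. Project these vectors onto $V^\perp$ and normalize the nonzero projections, obtaining vectors $\mathbf u$ of norm at most 1. Then
$$
\|\mathbf x-\hat{\mathbf x}\|^2\ge\|\mathbf x^\perp\|^2-\max_{\mathbf u}(\mathbf u^\top\mathbf x^\perp)^2-\|\mathbf x\|^21_E .
$$

By (2), the first term has mean at least $|A|-k\operatorname{rk}(A)$. A standard Gaussian $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2$, so by Jensen's inequality the maximum has mean at most $4\ln(\sqrt2\,\nu)$. By the Cauchy–Schwarz inequality, the last term has mean at most $\sqrt{3d^2\cdot3h\alpha}=3$. Finally,
$$
4\ln(\sqrt2\,\nu)+3\le50\operatorname{rk}(A)\ln(dh),
$$
because $dh\ge2$ and $\operatorname{rk}(A)\ge1$. ∎

## Appendix B. Proof of Theorem 2(b)

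The learner of part (a) makes $T=k(k+3)$ steps. Define its record after step $t$ recursively as $H_t=(\gamma,\mathbf a,H_{t-1})$, where $\gamma$ and $\mathbf a$ are the residual and the activations of that step, and $H_0$ is empty.

We first make $b$ and $\mathbf v$ smooth functions of the record and ensure that $\gamma\ge1$ in every step. Three changes suffice. Choose their parameters in the order listed, so that each change fails with probability at most $\delta/3$ for every target outside $B$.

1. In the first $k$ idle steps, use $b=-\beta$ for a large constant $\beta$. Then $\gamma=y+\beta$ reveals the label, and failure means that some such $\gamma$ is below 1. In later idle steps the label is known, and we use $b=y-1$.

2. Replace $1/\lambda$ by a smooth function that agrees with it for $|\lambda|\ge\theta$, with $\theta$ small. Failure means that $|\lambda|<\theta$ for the candidate of the true target.

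3. Let $\epsilon_l$ be the error of candidate $l$ on example $k$. Instead of choosing a candidate, sum the candidates' coefficients with weights $\phi(\epsilon_l)\prod_{l'<l}(1-\phi(\epsilon_{l'}))$. Here $\phi$ is smooth, $\phi(0)=1$, and $\phi$ has small support. Failure means that a nonzero $\epsilon_l$ lies in this support.

Step $t$ now uses a smooth function $N_t(\mathbf a,H_{t-1})$, and the final predictor is $N_{T+1}=\mathbf 1^\top\mathbf a$. It remains to store the record by gradient descent. We let every step copy it into a fresh block of weights.

For $t=1,\dots,T+1$, introduce weights $Z_t=(\zeta_t,Z'_t)$, initially zero, where $\zeta_t$ is a scalar and $Z'_t$ has the shape of $(\mathbf a,H_{t-1})$. Decode a block as $H(Z_t)=(\zeta_t,Z'_t/\zeta_t)$. Let $\zeta_0=1$ and let $H(Z_0)$ be empty. Take a smooth $\psi$ that is 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$, and define
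$$
N(\mathbf a,Z)=\sum_{t=1}^{T+1}\psi(\zeta_{t-1})\prod_{s=t}^{T+1}\big(1-\psi(\zeta_s)\big)\Big[N_t\big(\mathbf a,H(Z_{t-1})\big)+\big\langle Z_t,\,(1,\mathbf a,H(Z_{t-1}))\big\rangle\Big].
$$
A term is taken to be zero where $\psi(\zeta_{t-1})=0$, so $N$ is smooth.

Assume that no failure occurs. We claim that before step $t$ we have $\zeta_{t-1}\ge1$, $H(Z_{t-1})=H_{t-1}$, and $Z_s=0$ for all $s\ge t$. This holds for $t=1$.

Near such a point, $N$ equals the $t$-th bracket. Since $Z_t=0$, its value and its gradient in $\mathbf a$ are those of $N_t$, so $W$ receives the intended update. The gradient step sets $Z_t=\gamma\,(1,\mathbf a,H_{t-1})$, which has $\zeta_t=\gamma\ge1$ and decodes to $H_t$. Later blocks stay zero. The step also alters $Z_{t-1}$, but that block is never read again. This proves the claim for $t+1$.

After $T$ steps the network computes $\mathbf 1^\top W^\top\mathbf x=x_i$. ∎
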